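# The Wideband Mobility Limit of Gradient-free Online Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile device that receives one loss value per slot may lack the time to sound its $S$ bands before the channel changes. We determine what this costs in the power allocation problem of Marcastel, Belmega, Mertikopoulos and Fijalkow, as $S\to\infty$ with fixed power budget, rate target and penalty. The feedback is exact. The gains are bounded, do not react to the device, and move by at most $v$ per slot. For $v=e^{x\sqrt{\log S}}/S$ with $x\ge0$ and horizons $T\ge 1/v$, the minimax average dynamic regret converges to an explicit limit: the worst-case cost of dividing the best gain by $\cosh^2(x^2/4)$. Vanishing regret is therefore possible even when the channel can change completely within $o(S)$ slots. At speed $S^{-1+\epsilon}$, however, no policy has an asymptotically better guarantee than silence. A similar formula gives the minimax static regret for $T=O(1/v)$ and polynomially small $v$.

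**Index Terms**—Mobility, wideband power allocation, zeroth-order feedback, minimax regret, information complexity

## I. INTRODUCTION

Wideband mobile links have many bands to choose from and little time in which to learn about them. Marcastel et al. [1] proposed to allocate power in such links using only the experienced value of a loss that combines consumed power with a rate deficit. For a fixed number $S$ of bands, their algorithm has average regret $O(T^{-1/4})$ against the best fixed allocation, compared with $O(T^{-1/2})$ under gradient feedback.

The gap between these exponents is not intrinsic. General bandit convex optimization achieves $\tilde O(\mathrm{poly}(S)T^{-1/2})$ [2], and now $\tilde O(S^{3/2}T^{-1/2})$ [3]. The price of scalar feedback must therefore be sought in the number of bands and in the speed of the channel.

Existing results do not locate this price. If the gains move by $v$ per slot, the long-run dynamic regret bounds of [4] scale as $S^{2/5}v^{1/5}$ and $S^{5/3}v^{1/3}$, even when geometric constants are ignored. They require at least $v\ll S^{-2}$. Residual feedback [5] exploits slow variation, but its guarantees need horizons much longer than $S$. Sounding the bands one at a time works when $v\ll1/S$. The lower bounds of [4], [6], [7] use observation noise and other families of losses, so they do not apply to exact Shannon rates.

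One might expect $v\approx1/S$ to be the limit, since $S$ unknowns seem to require $S$ measurements. We show that the transition occurs at larger speeds, and we compute its whole profile for bounded, non-reactive gains as $S\to\infty$.

- We give a policy that tests a group of bands at several power levels. The curvature of the logarithm then exposes a single good band in the group. At speed $v=e^{x\sqrt{\log S}}/S$, the policy loses a factor arbitrarily close to $\cosh^2(x^2/4)$ in channel gain (Theorem 1).
- We prove that no randomized, adaptive policy has a smaller limiting worst-case regret (Theorem 2). For horizons $T=O(1/v)$, the lower bound also holds for the static regret studied in [1].

Several ingredients come from other fields. Random groups and signs are those of Count-Sketch [8]. The pairing of Chebyshev polynomials with moment matching is familiar from property estimation [9]. Lemma 4 is the Gap-$\ell_\infty$ argument of Bar-Yossef et al. [10], and reductions from that problem were used for sparse recovery from linear measurements in [11]. Noise shared by all coordinates appears in the bandit lower bounds of [12]. The new steps are a filter built from Shannon rates and a simulation of these nonlinear measurements that matches the filter in the exponent.

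## II. PROBLEM FORMULATION AND MOBILITY MODEL

Fix a power budget $\bar P$, a rate target $R$, a penalty $\lambda$ and a maximal gain $W$, all positive. Write $|\mathbf p|=\sum_sp^s$ and $\mathcal P=\{\mathbf p\in\mathbb R_+^S:|\mathbf p|\le\bar P\}$. As in [1], the rate and the loss under effective gains $\mathbf w$ are

$$r(\mathbf p,\mathbf w)=\sum_{s=1}^S\log(1+p^sw^s),\qquad L(\mathbf p,\mathbf w)=|\mathbf p|+\lambda[R-r(\mathbf p,\mathbf w)]^+ .$$

We will often use the bound

$$|r(\mathbf p,\mathbf w)-r(\mathbf p,\mathbf w')|\le|\mathbf p|\,\|\mathbf w-\mathbf w'\|_\infty. \tag{1}$$

A *channel of speed $v$* is any sequence $\mathbf w(t)\in[0,W]^S$, fixed in advance, with $\|\mathbf w(t+1)-\mathbf w(t)\|_\infty\le v$. Put $L_t=L(\cdot,\mathbf w(t))$. In slot $t$, the device chooses $\mathbf p(t)\in\mathcal P$ from its past feedback and private randomness, and then observes $L_t(\mathbf p(t))$ exactly. It knows $S$, $T$, $v$ and the four constants.

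The minimax average dynamic regret is

$$\mathcal D=\inf_{\text{policy}}\ \sup_{\text{channel}}\ \frac1T\,\mathbb E\sum_{t=1}^T\Big(L_t(\mathbf p(t))-\min_{\mathbf q\in\mathcal P}L_t(\mathbf q)\Big).$$

The minimax static regret $\mathcal R$ is defined in the same way with one comparator $\mathbf q$ for all slots, as in [1, Eq. (6)]. Then $0\le\mathcal R\le\mathcal D$, where the first inequality follows by considering a constant channel.

*The wideband regime:* Let $n=\min\{T,1/v\}$, which is the time available for learning, and let $\Lambda=\log(1/v)$. We let $S\to\infty$, with $T$ and $v$ depending on $S$ so that

$$\Lambda=\Theta(\log S),\qquad \frac{[\log(S/n)]^+}{\sqrt\Lambda}\longrightarrow x\in[0,\infty]. \tag{2}$$

The main example is $v=e^{x\sqrt{\log S}}/S$ with $T\ge1/v$. All asymptotic notation refers to this limit. Implied constants may depend on fixed parameters, but not on the channel or the policy.

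*The limit function:* Spreading power $P$ over many bands of gain $h$ yields a rate close to $hP$. The corresponding optimal loss is

$$\ell(h)=\min_{0\le P\le\bar P}\big\{P+\lambda[R-hP]^+\big\}=\lambda R-[\lambda h-1]^+\min\{\bar P,R/h\}.$$

This function is nonincreasing and $\lambda\bar P$-Lipschitz, with $\ell(0)=\lambda R$. Define

$$\rho(x)=\cosh^2(x^2/4),\qquad \Psi(x)=\max_{0\le h\le W}\big\{\ell(h/\rho(x))-\ell(h)\big\}. \tag{3}$$

The function $\Psi$ is continuous on $[0,\infty]$, with $\Psi(0)=0$ and $\Psi(\infty)=\lambda R-\ell(W)$. It is positive for all $x>0$ when $\lambda W>1$. When $\lambda W\le1$, silence is always optimal. We will prove that $\mathcal D\to\Psi(x)$.

For comparison, gradient feedback has no such limitation. Since $\nabla L_t(\mathbf 0)=\mathbf 1-\lambda\mathbf w(t)$, one silent slot reveals the channel. By (1), repeating this every $\lceil\sqrt n\rceil$ slots gives dynamic regret $O(n^{-1/2})$ for every $S$.

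Both of our proofs use two fixed numbers $\gamma,y>0$ and the integers

$$d=\big\lceil\sqrt\Lambda/\gamma\big\rceil,\qquad B=\big\lceil e^{y\sqrt\Lambda}\big\rceil. \tag{4}$$

Note that $B=S^{o(1)}$, that $B^d=e^{(y/\gamma+o(1))\Lambda}$, and that $2\rho(\gamma)-1=\cosh(\gamma^2/2)$. We write $\mathsf T_j$ for the Chebyshev polynomial of degree $j$.

## III. MULTI-LEVEL GROUP SOUNDING

Let $P_0=\min\{\bar P,R/W\}$. If $|\mathbf p|\le P_0$, the rate is at most $R$, so the loss reveals it. In particular, the device can *read* a gain in one slot by putting power $P_0$ on that band alone.

To examine up to $B$ bands together, set $\tau=P_0/(dB)$ and give each of them power $i\tau$, successively for $i=1,\dots,d$. On a constant channel, a linear combination of the $d$ rates equals $\sum_s\Phi(w^s)$, where

$$\Phi(z)=\sum_{i=1}^dc_i\log(1+i\tau z).$$

The next lemma makes $\Phi$ small below a level $b$ and very large above $\rho(\gamma)b$.

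**Lemma 1.** *Fix $\varepsilon>0$. For every $b\ge2\varepsilon$ there are coefficients $c_i$ such that, uniformly in $b$ and in $z\in[0,W]$:*

*(a) $|\Phi(z)|\le W$ if $z\le b$;*

*(b) $\Phi(z)\ge e^{(\gamma/2-o(1))\sqrt\Lambda}$ if $z\ge\rho(\gamma)b+\varepsilon$;*

*(c) $\max_i|c_i|\le e^{(y/\gamma+o(1))\Lambda}$.*

*Proof.* Let $Q(u)=\mathsf T_{d-1}(2u/b-1)$ and

$$c_i=\frac{Q(-1/(i\tau))}{i\tau\prod_{l\ne i}(1-l/i)},$$

where $l$ ranges over $1,\dots,d$. Partial fractions give

$$\Phi(z)=\int_0^z\frac{Q(u)}{\prod_{i=1}^d(1+i\tau u)}\,du .$$

On $[0,W]$ the denominator lies between $1$ and $e^{dR/B}$, which is at most $2$ for large $S$. Since $|Q|\le1$ on $[0,b]$, (a) follows.

Beyond $b$, the polynomial $Q$ is positive and increasing, and $Q(\rho(\gamma)b)=\cosh((d-1)\gamma^2/2)$. In case (b) we therefore have $\Phi(z)\ge\frac\varepsilon4e^{(d-1)\gamma^2/2}-W$, which gives the claim.

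Finally, $|\mathsf T_j(z)|\le(2|z|)^j$ for real $|z|\ge1$, and $|1-l/i|\ge1/d$. Hence $|c_i|\le(Cd^2B)^d$ for a constant $C$, which gives (c). ∎

The filter will identify all bands above one level, while sampling will supply many bands above a lower level. The following lemma bounds the cost of ignoring the others.

**Lemma 2.** *Let $\mathbf w\in[0,W]^S$ and $0\le b\le h\le W$. Suppose that a set $A$ contains every band with $w^s>h$ and at least $k$ bands with $w^s\ge b$. Then*

$$\min_{\mathbf p\in\mathcal P,\ \operatorname{supp}\mathbf p\subseteq A}L(\mathbf p,\mathbf w)-\min_{\mathbf p\in\mathcal P}L(\mathbf p,\mathbf w)\le\ell(b)-\ell(h)+\frac{\lambda W^2\bar P^2}{k}.$$

*Proof.* Add to $A$ a fictitious band with linear rate $uP$, and define

$$\ell_A(u)=\min\big\{|\mathbf p|+P+\lambda[R-r(\mathbf p,\mathbf w)-uP]^+\big\}.$$

The minimum is over $\mathbf p\ge0$ supported in $A$ and $P\ge0$ with $|\mathbf p|+P\le\bar P$. Bands outside $A$ have gain at most $h$, so $\min_{\mathcal P}L(\cdot,\mathbf w)\ge\ell_A(h)$.

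Conversely, add power $P/k$ to each of $k$ bands of gain at least $b$, and let $q^s$ be their resulting powers. The rate grows by at least

$$\frac Pk\sum_s\frac{b}{1+bq^s}\ge\frac Pk\sum_s(b-b^2q^s)\ge bP-\frac{W^2\bar P^2}{k}. \tag{5}$$

The restricted minimum is therefore at most $\ell_A(b)+\lambda W^2\bar P^2/k$.

It remains to prove $\ell_A(b)-\ell_A(h)\le\ell(b)-\ell(h)$. Both functions are $\lambda\bar P$-Lipschitz, so it suffices to show $-\ell_A'\le-\ell'$ almost everywhere.

- If $\lambda u<1$, then $P=0$ is optimal and both derivatives vanish.
- If $\lambda u>1$ and $u\bar P<R$, then $-\ell'(u)=\lambda\bar P$, and the Lipschitz bound applies.
- If $\lambda u>1$ and $u\bar P>R$, an optimal pair has $|\mathbf p|+P\le\ell_A(u)\le\ell(u)=R/u<\bar P$. For $u'$ slightly below $u$, replacing $P$ by $Pu/u'$ is feasible and preserves the rate. Thus $\ell_A(u')-\ell_A(u)\le R/u'-R/u=\ell(u')-\ell(u)$. ∎

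## IV. A SCALAR-FEEDBACK TRACKING ALGORITHM

Suppose that $x<\infty$. Our policy restarts periodically, as in [6], and spends a small initial part of each frame searching for good bands.

---

**Algo. 1: Chebyshev Group Sounding (CGS)**

**Parameters:** $x<y<\gamma$; $\varepsilon>0$; $d$ and $B$ from (4); $J=\lceil S/B\rceil$; $N=4dJ$; $F=\lceil\sqrt{Nn}\rceil$.

**Repeat** in every frame of $F$ slots:

1. *Calibration.* Read $J$ distinct, uniformly random bands. Set $b$ to the $d$-th largest reading plus $2\varepsilon$, and compute the $c_i$ of Lemma 1.
2. *Group tests.* Cut a uniformly random ordering of the bands into $J$ groups of size $B$, the last possibly smaller. Give the bands independent uniform signs $\sigma_s$. Test each group in $2d$ consecutive slots: for each $i\le d$ and each sign, put power $i\tau$ on the group's bands of that sign and record the rate $r_i^\pm$. Flag the group if $Z=\sum_ic_i(r_i^+-r_i^-)$ satisfies $|Z|>2d^2W\sqrt B$.
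3. *Inspection.* Read all bands in the flagged groups, stopping after $4dB$ groups.
4. *Transmission.* Let $A$ be the set of bands read in this frame and $\hat{\mathbf w}$ their latest readings. For the rest of the frame, use a minimizer of $L(\cdot,\hat{\mathbf w})$ among feasible allocations supported in $A$.

---

**Theorem 1.** *Under (2) with $x<\infty$, the expected average dynamic regret of CGS is at most $\Psi(\gamma)+5\lambda\bar P\varepsilon+o(1)$ on every channel of speed $v$. Moreover, $\limsup\mathcal D\le\Psi(x)$ under (2) for every $x\in[0,\infty]$.*

*Proof.* For large $S$, Steps 1–3 take at most $J+2dJ+4dB^2\le N$ slots. Since $y>x$, we have $N=o(n)$, and hence $N=o(F)$ and $F=o(n)$. The regret of any slot is at most $\bar P+\lambda R$. The searches and the last incomplete frame therefore contribute $o(1)$ to the average.

Consider a complete frame, and let $\mathbf w$ be its initial gain vector. During the frame the gains move by at most $Fv=o(1)$, which is eventually below $\varepsilon$. Call a band *weak* if $w^s\le b-\varepsilon$, and *strong* if $w^s>\rho(\gamma)b+2\varepsilon$. We claim that three events hold with probability $1-o(1)$.

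*(i) At most $4dB$ bands are not weak.* Let $U$ consist of $4dB$ bands with the largest initial gains. The number of calibration bands in $U$ is hypergeometric, with mean at least $4d$ and variance at most its mean. By Chebyshev's inequality, it is at least $d$ with probability at least $1-1/d$. On the other hand, a sampled band that is not weak has a reading above $b-2\varepsilon$, and there are fewer than $d$ such readings. So $U$ contains a weak band, and every band outside $U$ is weak.

*(ii) No group contains two bands of $U$.* This fails with probability at most $(4dB)^2B/S=o(1)$.

*(iii) In every group, the weak bands satisfy $|\sum_s\sigma_s\Phi(w^s(t_1))|\le d^2W\sqrt B$, where $t_1$ is the first slot of the group's test.* Condition on the calibration and the grouping. The signs remain independent, and each summand is bounded by $W$ by Lemma 1(a). Hoeffding's inequality and a union bound give failure probability at most $2Je^{-d^4/2}=o(1)$.

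By (1) and Lemma 1(c), the drift during a test satisfies

$$\Big|Z-\sum_{s\in\text{group}}\sigma_s\Phi(w^s(t_1))\Big|\le4d^2P_0\,v\max_i|c_i|=o(1),$$

because $y<\gamma$. On the three events, a group of weak bands is not flagged, so at most $4dB$ groups are flagged. A group with a strong band is flagged, since its other bands are weak and Lemma 1(b) dominates $d^2\sqrt B=e^{(y/2+o(1))\sqrt\Lambda}$.

Thus $A$ contains every band with gain above $h=\min\{W,\rho(\gamma)b+2\varepsilon\}$. It also contains $d$ calibration bands with gain at least $b'=[b-3\varepsilon]^+\le h$. Since $h/\rho(\gamma)\le b'+5\varepsilon$, Lemma 2 and (1) bound the regret of each transmission slot by

$$\ell(b')-\ell(h)+O(1/d+Fv)\le\Psi(\gamma)+5\lambda\bar P\varepsilon+o(1).$$

This proves the first claim. Letting $\varepsilon\downarrow0$ and $\gamma\downarrow x$ proves the second for finite $x$. For $x=\infty$, silence has regret at most $\lambda R-\ell(W)=\Psi(\infty)$. ∎

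*Choosing $d$ and $B$:* The search ends in time when $\log B>x\sqrt\Lambda$. The filter survives the drift when $d\log B<\Lambda$. A band of gain $\rho b$ stands out when $2d\operatorname{arccosh}(2\rho-1)>\log B$. To leading order, these three requirements are compatible exactly when $\rho>\cosh^2(x^2/4)$. We show next that no other design improves on this threshold.

## V. A MATCHING LOWER BOUND

**Theorem 2.** *Under (2), $\liminf\mathcal D\ge\Psi(x)$. If also $T=O(1/v)$, then $\liminf\mathcal R\ge\Psi(x)$. Both bounds hold even if the device observes the exact rate in every slot.*

The case $x=0$ is trivial. Otherwise, fix $0<\gamma<y<x$ and $0<h<W$. Put $b=h/\rho(\gamma)$ and take $d,B$ from (4). We will hide a few bands of gain $h$ among bands with gains in $[0,b]$.

### A. Imitating a strong band with weak ones

On polynomials of degree at most $d$, evaluation at $h$ can be written as a sum of evaluations in $[0,b]$ with coefficients $\pm1$. The number of terms determines the constant in the theorem. Our construction uses the classical Bernstein–Szegő form of a polynomial with real zeros [13].

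**Lemma 3.** *For every $d\ge2$, there are an integer $m\le4d^2e^{d\gamma^2/2}$ and points $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{m-1}\in[0,b]$ such that every polynomial $Q$ of degree at most $d$ satisfies*

$$\sum_{l=1}^mQ(\alpha_l)-\sum_{l=1}^{m-1}Q(\beta_l)=Q(h). \tag{6}$$

*Proof.* Let $q=e^{\gamma^2/2}$. The substitution $z=2u/b-1$ maps $[0,b]$ to $[-1,1]$ and maps $h$ to $z_0=(q+q^{-1})/2$. Set $K=\lceil2dq^d\rceil$ and $m=Kd+2\le4d^2q^d$, and define

$$f(\zeta)=\sum_{i=0}^d\binom{1/K}{i}(-q\zeta)^i,\qquad E(\zeta)=(1-\zeta/q)f(\zeta)^K=\sum_{i=0}^{m-1}e_i\zeta^i .$$

Since $|\binom{1/K}{i}|\le1/K$ for $i\ge1$, we have $|f-1|\le1/2$ on the closed unit disc. So $E$ has no zero there. Also, $f$ is the Taylor polynomial of $(1-q\zeta)^{1/K}$, so

$$E(\zeta)=1-2z_0\zeta+\zeta^2+O(\zeta^{d+1})\quad\text{as }\zeta\to0. \tag{7}$$

Consider the two polynomials of degree $m$

$$X_1=\sum_{i=0}^{m-1}e_i\mathsf T_{m-i},\qquad X_2=2(z-z_0)\mathsf T_{m-1}=\mathsf T_m-2z_0\mathsf T_{m-1}+\mathsf T_{m-2}.$$

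The zeros of $X_2$ are $z_0$ and $m-1$ points of $(-1,1)$.

To locate the zeros of $X_1$, note that $E$ has a continuous logarithm on the closed disc that is real on $[-1,1]$. Hence $a(\varphi)=\arg E(e^{\mathrm i\varphi})$ is continuous, with $a(0)=a(\pi)=0$, and

$$X_1(\cos\varphi)=\operatorname{Re}\big(e^{-\mathrm im\varphi}E(e^{\mathrm i\varphi})\big)=|E(e^{\mathrm i\varphi})|\cos\big(m\varphi-a(\varphi)\big).$$

The phase runs from $0$ to $m\pi$, so $X_1$ has $m$ zeros in $(-1,1)$.

By (7), $X_1-X_2$ has degree at most $m-d-1$. Newton's identities show that the two sets of zeros have the same power sums of orders $0,\dots,d$. Mapping the zeros back gives (6). ∎

### B. A two-party problem

Suppose that, for each $s$ in a finite set $V$, Alice holds $i_s\in\{1,\dots,m\}$ and Bob holds $j_s\in\{1,\dots,m\}$. Call the $2m-1$ pairs

$$(1,1),\ (1,2),\ (2,2),\ (2,3),\ \dots,\ (m,m) \tag{8}$$

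*regular*. Consider a protocol with public randomness, and let its transcript $\Pi$ consist of that randomness and the messages. Let $\mathbb P_0$ be the law of $\Pi$ when the pairs $Y_s=(i_s,j_s)$ are independent and uniform on (8). Let $\mathbb P_s$ be its law when $Y_s$ alone is replaced by $(m,1)$.

We need the following averaged form of the bound in [10], and include its proof for completeness. Here TV denotes total variation distance.

**Lemma 4.** *If there are at most $2^\kappa$ possible message sequences, then*

$$\frac1{|V|}\sum_{s\in V}\mathrm{TV}(\mathbb P_s,\mathbb P_0)\le7m\sqrt{\kappa/|V|}.$$

*Proof.* Let $\mathsf h$ be the Hellinger metric, with $\mathsf h^2(\pi,\pi')=1-\int\sqrt{d\pi\,d\pi'}$. We use two standard facts [10]. First, $\mathrm{TV}\le\sqrt2\,\mathsf h$. Second, if a fair bit selects a sample from $\pi$ or $\pi'$, the mutual information between the bit and the sample is at least $\mathsf h^2(\pi,\pi')$ bits.

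Under the regular input distribution, let $D_s$ name one of the two players by an independent fair coin and disclose that player's entry of $Y_s$. Given $D=(D_s)$, the pairs are independent. Therefore

$$\sum_sI(Y_s;\Pi\mid D)\le I(Y;\Pi\mid D)\le\kappa. \tag{9}$$

Fix $s$ and a value of $D_{-s}$. Let $I$ be the information $I(Y_s;\Pi\mid D_s)$ under this conditioning, and let $\pi_{ij}$ be the law of $\Pi$ when $Y_s$ is set to $(i,j)$.

Any two consecutive pairs in (8) share an entry. This entry is disclosed with probability $1/(2m-1)$, and $Y_s$ is then uniform on those two pairs. So the squared Hellinger distances along (8) sum to at most $2mI$. By the triangle and Cauchy–Schwarz inequalities, the laws of any two regular pairs are within distance $2m\sqrt I$.

Given $D_{-s}$, the remaining inputs of Alice and Bob are independent, because one entry of each pair is fixed. For each value of the public randomness, the probability of a message sequence under $\pi_{ij}$ thus factors as $f_ig_j$. Integrating $\sqrt{f_1f_m}\,(g_1+g_m)\ge2\sqrt{f_1g_1f_mg_m}$ gives

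$$\mathsf h^2(\pi_{11},\pi_{m1})+\mathsf h^2(\pi_{1m},\pi_{mm})\le2\mathsf h^2(\pi_{11},\pi_{mm}).$$

Hence $\mathrm{TV}(\pi_{m1},\pi_{ij})\le\sqrt2(1+\sqrt2)\,2m\sqrt I\le7m\sqrt I$ for every regular $(i,j)$. Average over this pair, over $D_{-s}$ and over $s$. Convexity of TV, Jensen's inequality and (9) finish the proof. ∎

### C. Hiding the strong bands

Fix an integer $k\ge1$, and draw a uniformly random set $H$ of $k$ bands. Set $\theta^s=h$ for $s\in H$. Draw the other $\theta^s$ independently and uniformly from the list $(\alpha_1,\beta_1,\dots,\beta_{m-1},\alpha_m)$. Given deterministic numbers $\phi_t\in[0,1]$, define

$$w^s(t)=\phi_t\theta^s+\xi_t, \tag{10}$$

where the $\xi_t$ are independent and uniform on $[0,v/2]$. For large $S$ these gains lie in $[0,W]$.

**Lemma 5.** *Run any policy with exact rate feedback on (10) for $n'=O(n)$ slots. Then $\mathbb E\sum_{s\in H}p^s(t)=o(1)$, uniformly in the slot $t$, the policy and $(\phi_t)$.*

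*Proof.* Let $\omega_t^s=p^s(t)/|\mathbf p(t)|$, with $0/0=0$, and let $\mathcal E_s$ be the event that $\sum_t\omega_t^s>1/B$. Outside $\mathcal E_s$, we have $p^s(t)\le\bar P/B$ in every slot. Since $k$ is fixed, it suffices to show that $\mathcal E_s$ has probability $o(1)$ for a uniformly chosen $s\in H$.

Condition on the other $k-1$ members of $H$, and let $V$ be the set of remaining bands. Then $s$ is uniform on $V$. Condition also on the policy's randomness, and extend the policy arbitrarily to all real observations.

*Step 1: a simulation.* For a function $\psi$, define

$$\mathcal A_i(\psi)=\sum_{l\le i}\psi(\alpha_l)-\sum_{l<i}\psi(\beta_l),\qquad\mathcal B_j(\psi)=\sum_{l<j}\big(\psi(\beta_l)-\psi(\alpha_l)\big).$$

Then $\mathcal A_i+\mathcal B_i$ is evaluation at $\alpha_i$, and $\mathcal A_i+\mathcal B_{i+1}$ is evaluation at $\beta_i$. The functional $\mathcal A_m+\mathcal B_1$ is the left side of (6).

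Alice and Bob both run the policy, with the $\xi_t$ public. In slot $t$, put $\psi_s(u)=\log(1+p^s(t)(\phi_tu+\xi_t))$. The players compute, respectively,

$$X_A=\sum_{s\in V}\mathcal A_{i_s}(\psi_s)+\sum_{s\notin V}\psi_s(h),\qquad X_B=\sum_{s\in V}\mathcal B_{j_s}(\psi_s).$$

Both numbers have magnitude at most $mWP$, where $P=|\mathbf p(t)|$. If $P=0$, the players send zeros and give the policy the observation $0$.

Otherwise they use subtractive dithering with step $\delta P$, where $\delta=v/S$. A player holding $X$ sends $\lfloor X/(\delta P)+U\rfloor$, with a fresh public $U$ uniform on $[0,1)$. Subtracting $U$ and multiplying by $\delta P$ gives $X-\delta PU'$. Here $U'$ is uniform on $[0,1)$ and independent of the inputs, of $\xi_t$ and of the past. The policy receives the sum of the two decoded values.

Each message takes $O(m/\delta)$ values, so $\kappa=O(n\Lambda)$. The event $\mathcal E_s$ is determined by the transcript, and in any run it holds for at most $n'B$ bands. Lemma 4 gives

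$$\frac1{|V|}\sum_{s\in V}\mathbb P_s(\mathcal E_s)\le\frac{n'B}{|V|}+7m\sqrt{\frac\kappa{|V|}}=o(1). \tag{11}$$

The last step uses $m^2\le e^{(\gamma+o(1))\sqrt\Lambda}$, the inequalities $\gamma<y<x$, and (2).

*Step 2: one slot of the true channel.* Fix the hidden band $s$ and all other values $\theta^{s'}$, and give the players the corresponding pairs. Consider a slot with $P>0$ and $\omega=\omega^s_t\le1/B$. The true observation is $G(\xi_t)$, where

$$G(\xi)=\sum_{s'}\log\big(1+p^{s'}(\phi_t\theta^{s'}+\xi)\big).$$

On $[0,v/2]$ we have $cP\le G'\le P$ and $|G''|\le\bar PP$, with $c=1/(1+\bar PW)$.

Under $\mathbb P_s$, the simulated observation is $G(\xi_t)+\Delta(\xi_t)-e$. The rounding error $e\in[0,2\delta P]$ is independent of $\xi_t$, and

$$\Delta=\sum_l\psi_s(\alpha_l)-\sum_l\psi_s(\beta_l)-\psi_s(h).$$

Expand $\psi_s$ and $\partial_\xi\psi_s$ to degree $d$ at $u=0$. On $[0,h]$, the remainders are at most $(p^sW)^{d+1}$ and $\bar P(p^sW)^{d+1}$, respectively. The polynomial parts cancel by (6). Consequently,

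$$\|\Delta\|_\infty+\|\Delta'\|_\infty\le\chi\,\omega P,\qquad\chi=2m(1+\bar P)W(\bar PW/B)^d.$$

Since $y>\gamma$, we have $\chi\le e^{-y\Lambda/\gamma+O(\sqrt\Lambda)}=o(v)$.

Fix $e$, and put $\tilde G=G+\Delta-e$ and $\eta=\chi\omega+2\delta$. The functions $G$ and $\tilde G$ differ by at most $\eta P$, and so do their derivatives. Both are increasing for large $S$.

If $G(\xi)=\tilde G(\tilde\xi)$, then $|\xi-\tilde\xi|\le\eta/c$, and hence $\tilde G'(\tilde\xi)/G'(\xi)=1+O(\eta)$. So the densities of $G(\xi_t)$ and $\tilde G(\xi_t)$ have ratio $1+O(\eta)$ on their common range. The rest of the range of $G$ has length at most $2\eta P$, and the density there is at most $2/(vcP)$. After averaging over $e$, the true and simulated observations are within total variation distance $O(\eta/v)$.

*Step 3: all slots.* Couple the true and simulated runs maximally, one slot at a time. Stop as soon as a chosen allocation makes $\sum_t\omega^s_t$ exceed $1/B$, before that slot's observation. The probability that the runs separate before stopping is

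$$O\Big(\frac{\chi}{vB}+\frac{n'\delta}{v}\Big)=o(1)+O(n/S)=o(1).$$

If they do not separate, $\mathcal E_s$ holds in both runs or in neither. Together with (11), this proves the lemma. ∎

### D. Proof of Theorem 2

Consider a slot of (10) with $\phi_t=1$. The device's rate is at most $(b+v)|\mathbf p(t)|+W\sum_{s\in H}p^s(t)$. By Lemma 5, its expected loss is at least $\ell(b)-o(1)$.

By (5), one fixed allocation, spread equally over $H$, has loss at most $\ell(h)+\lambda W^2\bar P^2/k$ in all such slots. The expected regret of the slot against this allocation is therefore at least

$$\ell(h/\rho(\gamma))-\ell(h)-\lambda W^2\bar P^2/k-o(1). \tag{12}$$

If $T=O(1/v)$, take $\phi_t=1$ throughout. The channel has speed at most $v$ and $T=O(n)$, so (12) bounds the expected static regret from below.

For general $T$, let $M=\lceil2W/v\rceil$ and make $\phi_t$ periodic. It equals $1$ for the first $kM$ slots, falls to $0$ in $M$ equal steps, and returns to $1$ in $M$ equal steps. Draw a fresh, independent pair $(H,\theta)$ whenever $\phi_t=0$. The speed is at most $W/M+v/2\le v$.

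Each pair is in use for at most $\min\{T,(k+2)M\}=O(n)$ slots. Lemma 5 thus applies to it, conditionally on the history before it was drawn. At least a fraction $k/(k+2)$ of the slots have $\phi_t=1$ and satisfy (12). The other slots have nonnegative dynamic regret.

In both constructions the channel is independent of the policy's randomness, so some deterministic channel is at least as bad as the average. Let $S\to\infty$ and then $k\to\infty$. Taking the supremum over $h$ gives $\Psi(\gamma)$, and letting $\gamma\uparrow x$ completes the proof. ∎

Theorems 1 and 2 together give the limit law.

**Corollary 1.** *Under (2), $\mathcal D\to\Psi(x)$. If also $T=O(1/v)$, then $\mathcal R\to\Psi(x)$.*

*The role of the logarithm:* Suppose that the rate is replaced by its low-SNR approximation $\sum_sp^sw^s$. Then $\Delta=0$ in Lemma 5 already for $d=2$. We may take $m$ constant, and the condition $\gamma<y$ is no longer needed. Letting $\gamma\to\infty$ shows that $\mathcal D\to\Psi(\infty)$ for every $x>0$. The gradual transition in Corollary 1 is therefore due to the curvature of the Shannon rate.

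## VI. NUMERICAL ILLUSTRATION

In the power-limited case $W\bar P\le R$, formula (3) becomes

$$\Psi(x)=\bar P\,\min\big\{[\lambda W-1]^+,\ \lambda W\tanh^2(x^2/4)\big\}.$$

The table evaluates this limit for $\bar P=R=W=1$ and $\lambda=2$, where silence has limiting worst-case regret $1$. The entries are values of the formula and do not come from simulations.

| $x$ | 0 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| Gain penalty $\rho(x)$ in dB | 0 | 0.02 | 0.27 | 1.31 | 3.77 |
| Limiting regret $\Psi(x)$ | 0 | 0.008 | 0.120 | 0.520 | 1 |

For $T\ge1/v$, every speed $v=(\log S)^a/S$ with fixed $a>0$ has $x=0$. The regret then vanishes, although only $o(S)$ scalars arrive in the time the channel needs to change completely. Every speed $v=S^{-1+\epsilon}$ with fixed $0<\epsilon<1$ has $x=\infty$. Silence is then asymptotically minimax, whereas gradient feedback still gives regret $O(\sqrt v)$.

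## VII. CONCLUSIONS

We have determined the wideband limit of the minimax dynamic regret for the problem of [1], with exact scalar feedback and bounded, non-reactive gains whose speed is polynomially small in $S$. Over long horizons, the transition occurs at speeds $e^{\Theta(\sqrt{\log S})}/S$, and its profile is a gain penalty of exactly $\cosh^2(x^2/4)$.

The result is asymptotic. The algorithm relies on very accurate feedback, and we make no claim about its performance for moderate $S$. We have not determined how fast the regret vanishes when $x=0$.
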